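# BOUNDED GÂTEAUX DIFFERENTIABLE FUNCTIONS WITH EXPANDING DERIVATIVE, WITH APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, on every infinite-dimensional Banach space, each continuous real function is a uniform limit of everywhere Gâteaux differentiable functions $\Phi$, in general discontinuous, such that $\|\Phi'(x)\|\ge1$ and $\|\Phi'(x)-\Phi'(y)\|\ge\|x-y\|$. We characterize the spaces on which one can have $\|\Phi'(x)-\Phi'(y)\|\ge1$ for all $x\ne y$. The separable ones are exactly those with nonseparable dual. As an application, once lower semicontinuity is omitted, no weighted Palais–Smale condition guarantees a minimizer or a bounded sublevel set, even for bounded functions that are smooth on every finite-dimensional subspace.

*Mathematics Subject Classification.* 58E05, 49J50, 46G05.

*Key words and phrases.* Ekeland's variational principle; Palais–Smale condition; Gâteaux derivative; jump property.

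## 1. Introduction

Let $X$ be a real Banach space and let $\Phi:X\to\mathbb R$ be Gâteaux differentiable and bounded below. If $\Phi$ is lower semicontinuous, Ekeland's principle [8] gives a minimizing sequence along which $\Phi'$ tends to zero. The Palais–Smale condition then implies that $\Phi$ has a minimizer and is coercive [4].

Zhong [15], and El Amrouss and Tsouli [9], studied weaker compactness conditions in which the derivative carries a weight $\alpha(\|u\|)$. The existence results of [9] assume lower semicontinuity. Its Theorem 3.6, on the boundedness of a sublevel set, is stated without that assumption, although the proof uses it. Lower semicontinuity can be relaxed in Ekeland's principle (see [3] and its references). One may therefore ask what Gâteaux differentiability alone imposes on the derivative of a bounded function.

Two lines of work are closest to this question. Shkarin [12] constructed an everywhere Gâteaux differentiable, nowhere continuous function on each separable infinite-dimensional Banach space; see [14, Remark 3.11]. Deville and Hájek [6] constructed a Lipschitz, Gâteaux differentiable map from $\ell_1$ into $\mathbb R^2$ with the *jump property*
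$$\|\Phi'(x)-\Phi'(y)\|\ge1\quad\text{whenever }x\ne y. \tag{1.1}$$
They also proved that no real-valued Lipschitz function has this property. Deville, Ivanov and Lajara [7] gave vector-valued examples for many other pairs of spaces.

In this note we construct real-valued examples. On every infinite-dimensional Banach space, the derivative of a bounded function can be as large, and can expand distances as much, as any prescribed continuous data require (Theorem 2.2). We give a necessary and sufficient condition on the space for a real-valued function to have the jump property (Theorem 2.6). It holds for every separable space with nonseparable dual. If only a large derivative is required, the function and its derivative can be $C^\infty$ on all finite-dimensional subspaces (Theorem 2.9).

Consequently, [9, Theorem 3.6] is false as printed, and semicontinuity cannot be removed from the existence results of [9]. We also determine the seminorms on $X^*$ for which almost critical points must exist when semicontinuity is assumed only on finite-dimensional subspaces.

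Our constructions use a Hamel basis, and no measurability is claimed. For the jump property, the loss of the Baire property is unavoidable (Remark 2.8).

## 2. Limits of Ekeland's variational principle

Throughout, $X$ is an infinite-dimensional real Banach space and $U\subset X$ is nonempty and open. A Gâteaux derivative is always required to belong to $X^*$. We write $\operatorname{dens}$ for the least cardinality of a dense subset.

**Definition 2.1.** A map on $U$ is *finitely continuous* if its restriction to $U\cap F$ is continuous for every finite-dimensional subspace $F\subset X$. For maps on $U\times U$ we use $(U\cap F)^2$. Finitely lower semicontinuous, finitely Fréchet differentiable and finitely $C^\infty$ maps are defined in the same way. We denote by $\mathcal G(U)$ the set of real functions on $U$ that are everywhere Gâteaux differentiable and finitely Fréchet differentiable.

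**Examples.**

1. Every continuous function is finitely continuous. So is $e^{-|\Lambda|}$ for every linear form $\Lambda$, continuous or not.
2. Every continuous pseudometric $\rho$ on $U$ is finitely continuous, and $\operatorname{dens}(U,\rho)\le\operatorname{dens}X\le\operatorname{dens}X^*$.

In this section $f_-,f_+,M:U\to\mathbb R$ are arbitrary finitely continuous functions with $f_-<f_+$. We look for functions satisfying
$$f_-(x)<\Phi(x)<f_+(x),\qquad\|\Phi'(x)\|\ge M(x)\qquad(x\in U). \tag{2.1}$$

**Theorem 2.2.** *Let $\rho$ be a finitely continuous pseudometric on $U$. There exists $\Phi\in\mathcal G(U)$ satisfying (2.1) and*
$$\|\Phi'(x)-\Phi'(y)\|\ge\rho(x,y)\qquad(x,y\in U) \tag{2.2}$$
*if and only if $\operatorname{dens}(U,\rho)\le\operatorname{dens}X^*$. In particular, such a function exists for every continuous $\rho$.*

The proof needs three lemmas and some standard facts, for which see [10, §24].

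Let $S$ be a separable metric space. A map from $S$ into a finite-dimensional space is of *class one* if inverse images of open sets are $F_\sigma$. Equivalently, it is a pointwise limit of continuous maps. This class is stable under sums, uniform limits, and pasting along a countable cover by $F_\sigma$ sets. A class one function on $\mathbb R$ has a point of continuity. We say that $g:S\to X^*$ is of *weak\* class one* if $\langle g(\cdot),h\rangle$ is of class one for every $h\in X$.

A *decomposition* of $S$ is a countable partition into $F_\sigma$ sets, called pieces. Every countable cover by $F_\sigma$ sets is refined by a decomposition: write its members as countable unions of closed sets and take successive differences. By the Lindelöf property, the same holds for every open cover. A *step map* is a map that is constant on each piece of some decomposition. Step maps into $X^*$ are of weak\* class one.

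The first lemma is the extension theorem of Aversa, Laczkovich and Preiss [1], with two-sided bounds added. We include a proof, using the extension formula found in [11].

**Lemma 2.3.** *Let $V$ be open in a finite-dimensional normed space $F$, let $Z$ be closed in $V$, and let $f_-<f_+$ be continuous on $V$. Let $\varphi:Z\to\mathbb R$ satisfy $f_-<\varphi<f_+$. Suppose that $G:Z\to F^*$ is of class one and that, for every $a\in Z$,*
$$\varphi(z)-\varphi(a)-\langle G(a),z-a\rangle=o(\|z-a\|)\quad\text{as }z\to a,\ z\in Z. \tag{2.3}$$
*Then $\varphi$ has a Fréchet differentiable extension to $V$ that lies strictly between $f_-$ and $f_+$, is $C^\infty$ on $V\setminus Z$, and has derivative $G$ on $Z$.*

*Proof.* If $Z=\emptyset$, paste suitable constants by a smooth partition of unity. Assume that $Z\ne\emptyset$.

The set $Z$ is an increasing union of compact sets, and $G$ is a pointwise limit of continuous maps. Approximate the $k$-th map within $1/k$ on the $k$-th compact set by a Lipschitz map $G_k:F\to F^*$, with constant $L_k$. Then $G_k\to G$ pointwise on $Z$.

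For $y\in V\setminus Z$, put $\delta(y)=\operatorname{dist}(y,Z)>0$ and choose $\hat y\in Z$ with $\|y-\hat y\|\le2\delta(y)$. Choose integers $k(y)$, depending only on $\delta(y)$, such that $k(y)\to\infty$ and $L_{k(y)}\delta(y)\to0$ as $\delta(y)\to0$. Define
$$T_y(x)=\varphi(\hat y)+\langle G_{k(y)}(y),x-\hat y\rangle .$$

Fix $a\in Z$. If $\|x-y\|\le\delta(y)/2$, then
$$\delta(y)\le\|y-a\|\le2\|x-a\|,\qquad\|\hat y-a\|\le6\|x-a\|,\qquad\|x-\hat y\|\le3\delta(y).$$
Hence, as $x\to a$ and uniformly in such $y$,
$$\begin{aligned}|T_y(x)-\varphi(a)-\langle G(a),x-a\rangle|&\le|\varphi(\hat y)-\varphi(a)-\langle G(a),\hat y-a\rangle|\\&\quad+3\delta(y)\big(L_{k(y)}\|y-a\|+\|G_{k(y)}(a)-G(a)\|\big)\\&=o(\|x-a\|).\end{aligned}\tag{2.4}$$

Taking $x=y$ shows that $f_-(y)<T_y(y)<f_+(y)$ when $y$ is close to $a$. At each $y$ where these inequalities fail, replace $T_y$ by the constant $(f_-(y)+f_+(y))/2$. The estimate (2.4) is unaffected.

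Choose an open ball $B_y\subset V\setminus Z$, with center $y$ and radius at most $\delta(y)/2$, on which $f_-<T_y<f_+$. Let $(\chi_y)$ be a smooth locally finite partition of unity on $V\setminus Z$ subordinate to these balls. Put $\varphi=\sum_y\chi_yT_y$ on $V\setminus Z$. The bounds and (2.4) pass to convex combinations. Together with (2.3), this proves the lemma. □

Fix a Hamel basis of $X$. The letters $A,B,C$ will denote finite subsets of it. Put
$$F_A=\operatorname{span}A,\qquad V_A=U\cap F_A,\qquad Z_A=\bigcup_{B\subsetneq A}V_B,\qquad S_A=V_A\setminus Z_A .$$
The sets $S_A$ partition $U$, the set $Z_A$ is closed in $V_A$, and $V_B\cap V_C=V_{B\cap C}$. Fix a bounded linear projection $P_A:X\to F_A$. Its adjoint $J_A:F_A^*\to X^*$ extends functionals from $F_A$ to $X$.

By a *lifting* we mean a rule that assigns to each $A$ and each continuous map $\xi:S_A\to F_A^*$ a map $g_{A,\xi}:S_A\to X^*$ of weak\* class one such that
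$$g_{A,\xi}(x)|_{F_A}=\xi(x)\qquad(x\in S_A).$$
No compatibility between different sets $A$ is required. Nevertheless, every lifting is realized by a derivative.

**Lemma 2.4.** *For every lifting there exist $\Phi\in\mathcal G(U)$ and continuous maps $\xi_A:S_A\to F_A^*$ such that $f_-<\Phi<f_+$ and $\Phi'=g_{A,\xi_A}$ on $S_A$ for every $A$.*

*Proof.* By induction on $\operatorname{card}A$, we define on $S_A$ a function $\Phi$ and a map $g$ into $X^*$ with the following properties on $V_A$:

- $f_-<\Phi<f_+$;
- $g$ is of weak\* class one;
- $\Phi|_{V_A}$ is Fréchet differentiable, with derivative $g(x)|_{F_A}$ at $x$.

Suppose that this has been done for all proper subsets of $A$. Then $\Phi$ and $g$ are defined on $Z_A$, and $G(x)=g(x)|_{F_A}$ is of class one there. If $a\in Z_A$, a small neighborhood of $a$ meets only those sets $V_B$, $B\subsetneq A$, that contain $a$. Thus the induction hypothesis gives (2.3).

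Extend $\Phi$ to $V_A$ by Lemma 2.3. Let $\xi_A$ be the derivative of the extension on $S_A$. It is continuous, so we may put $g=g_{A,\xi_A}$ on $S_A$. The three properties now hold on $V_A$.

Every finite-dimensional subspace lies in some $F_A$, so $\Phi$ is finitely Fréchet differentiable. Given $x\in U$ and $h\in X$, choose $A$ with $x,h\in F_A$. The derivative of $\Phi$ at $x$ in the direction $h$ is then $\langle g(x),h\rangle$. Since $g(x)\in X^*$, it is the Gâteaux derivative of $\Phi$ at $x$. □

Our liftings will use a positional number system in $X^*$. The next lemma supplies its digits.

**Lemma 2.5.** *Let $\lambda=\operatorname{dens}X^*$. There are pairwise disjoint sets $E_i\subset X^*$, $i<\lambda$, with union $E$, such that:*

1. *$\|p\|\le5$ for all $p\in E$;*
2. *distinct points of $E\cup\{0\}$ are at distance at least $1$;*
3. *for every $i$ and every finite-dimensional $F\subset X$, the closure of $\{p|_F:p\in E_i\}$ contains the closed unit ball of $F^*$.*

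*Proof.* Choose norm dense sets $X_0\subset X$ and $Q\subset B_{X^*}$ of cardinality at most $\lambda$. Well-order, in type $\lambda$, the triples $(i,w,Y)$ with $i<\lambda$, $w\in Q$ and $Y\subset X_0$ finite. For each triple in turn, we put into $E_i$ a point $p\in w+Y^\perp$ with $\|p-w\|\le4$, at distance at least $1$ from $0$ and from all earlier points.

To see that this is possible, note that $Y^\perp$ has finite codimension in $X^*$. It is therefore infinite-dimensional and has density $\lambda$. By Riesz's lemma, a maximal $2$-separated subset $D$ of its ball of radius $4$ has dense linear span in $Y^\perp$. Hence $\operatorname{card}D\ge\lambda$. Each of the fewer than $\lambda$ points to be avoided is at distance less than $1$ from at most one point of $w+D$. So $p$ exists, and (1) and (2) hold.

Let $\xi\in B_{F^*}$ and $\eta>0$. By the Hahn–Banach theorem there is $w\in Q$ with $\|w|_F-\xi\|<\eta$. Choose a finite $Y\subset X_0$ such that every unit vector of $F$ is within $\eta$ of $Y$. The point $p$ attached to $(i,w,Y)$ satisfies $\|(p-w)|_F\|\le4\eta$. Thus $\|p|_F-\xi\|<5\eta$, which proves (3). □

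*Proof of Theorem 2.2.* If (2.2) holds, then $\operatorname{dens}(U,\rho)\le\operatorname{dens}\Phi'(U)\le\operatorname{dens}X^*$.

Conversely, let $(y_i)_{i<\lambda}$ be $\rho$-dense in $U$, fix $x_0\in U$, and put $b=21$. Consider sequences $(p_k)_{k\in\mathbb Z}$ in $E\cup\{0\}$ that vanish for all large $k$. If $m$ is the largest index at which two such sequences differ, Lemma 2.5 gives
$$\Big\|\sum_kb^kp_k-\sum_kb^kp_k'\Big\|\ge b^m-10\sum_{k<m}b^k=\frac{b^m}2. \tag{2.5}$$

*Construction of a lifting.* Let $A$ and a continuous $\xi:S_A\to F_A^*$ be given. Choose a step map $n:S_A\to\mathbb Z$ with
$$b^{n(x)}>\max\{\|\xi(x)\|,\ 2M(x),\ 4\rho(x,x_0)\}. \tag{2.6}$$
We work separately on each piece where $n$ is constant. Put $p_m=0$ for $m>n$. For $m=n,n-1,\dots$ we choose step maps $p_m$ into $E$ such that
$$p_m(x)\in E_i\ \Longrightarrow\ \rho(x,y_i)<b^{m-1}/4, \tag{2.7}$$
$$\Big\|\xi(x)-\sum_{k\ge m}b^kp_k(x)|_{F_A}\Big\|<b^{m-1}. \tag{2.8}$$

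By (2.6), inequality (2.8) holds for $m=n+1$. Suppose that the maps $p_k$, $k>m$, have been chosen. The remainder
$$r(x)=\xi(x)-\sum_{k>m}b^kp_k(x)|_{F_A}$$
has norm less than $b^m$ and is continuous on each piece of some decomposition. Given $x$, choose $i$ with $\rho(x,y_i)<b^{m-1}/4$. By Lemma 2.5(3), there is $p\in E_i$ with $\|r(x)-b^mp|_{F_A}\|<b^{m-1}$. Both inequalities persist on a relative neighborhood of $x$ in its piece. Refining these neighborhoods by a decomposition defines $p_m$.

Put
$$g_{A,\xi}(x)=\sum_mb^mp_m(x).$$
The series converges uniformly on each piece where $n$ is constant, so its sum is of weak\* class one. By (2.8), we have defined a lifting. Let $\Phi$ be given by Lemma 2.4.

*The estimates.* Every $x\in U$ now has an integer $n(x)$ and digits $p_m(x)$ satisfying (2.6) and (2.7), with $\Phi'(x)=\sum_mb^mp_m(x)$. Comparison with the zero sequence in (2.5) gives $\|\Phi'(x)\|\ge b^{n(x)}/2>M(x)$.

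Let $x,y\in U$, not necessarily in the same set $S_A$. If all their digits agree, (2.7) gives $\rho(x,y)<b^{m-1}/2$ for every $m\le n(x)$, so $\rho(x,y)=0$. Otherwise, let $m$ be the largest index at which their digits differ.

*Case 1: $p_{m+1}(x)=p_{m+1}(y)\ne0$.* This digit lies in some $E_i$, and (2.7) gives $\rho(x,y)\le\rho(x,y_i)+\rho(y,y_i)<b^m/2$.

*Case 2: $p_{m+1}(x)=p_{m+1}(y)=0$.* Then $n(x),n(y)\le m$, and (2.6) gives $\rho(x,y)\le\rho(x,x_0)+\rho(y,x_0)<b^m/2$.

In both cases (2.2) follows from (2.5). □

The jump property corresponds to the discrete metric, which is not finitely continuous. For it, exactly one further obstruction appears.

**Theorem 2.6.** *The following assertions are equivalent.*

(i) *Some everywhere Gâteaux differentiable function $\Phi:X\to\mathbb R$ has the jump property (1.1).*

(ii) *We have $\operatorname{card}X\le\operatorname{dens}X^*$, and there is a map $\gamma:\mathbb R\to X^*$ of weak\* class one with $\|\gamma(s)-\gamma(t)\|\ge1$ for $s\ne t$.*

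(iii) *For every choice of $U,f_-,f_+,M$, some $\Phi\in\mathcal G(U)$ satisfies both (1.1) and (2.1).*

*Proof.* Clearly (iii) implies (i). Assume (i). The set $\Phi'(X)$ is $1$-separated and has the cardinality of $X$, so $\operatorname{card}X\le\operatorname{dens}X^*$. Fix $e\ne0$ and put $\gamma(t)=\Phi'(te)$. Since $\Phi$ is continuous on every line, the function
$$\langle\gamma(t),h\rangle=\lim_{k\to\infty}k\big(\Phi(te+h/k)-\Phi(te)\big)$$
is a pointwise limit of continuous functions of $t$. This proves (ii).

Assume (ii). For each open interval $I$ with rational endpoints and each $k\in\mathbb N$, the set
$$\{h\in X:|\langle\gamma(t),h\rangle|\le k\text{ for all }t\in I\}$$
is closed, convex and symmetric. These sets cover $X$, because each $\langle\gamma(\cdot),h\rangle$ has a point of continuity. By Baire's theorem, one of them contains a ball centered at $0$. Thus $\gamma$ is bounded on some $I$. Composing with a homeomorphism of $\mathbb R$ onto $I$, we may assume that $\|\gamma\|\le R$ on $\mathbb R$.

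Put $\tau=4R+4$. For $A=\{e_1,\dots,e_n\}$ define
$$\Gamma_A\Big(\sum_{k=1}^nt_ke_k\Big)=\sum_{k=1}^n\tau^k\gamma(t_k).$$
This map is of weak\* class one and is bounded by some constant $R_A$. If $k$ is the last coordinate in which two distinct points $x,y\in F_A$ differ, then
$$\|\Gamma_A(x)-\Gamma_A(y)\|\ge\tau^k\Big(1-\frac{2R}{\tau-1}\Big)\ge2. \tag{2.9}$$

By the cardinality assumption, there is an injection $A\mapsto i(A)<\lambda$. Choose a countable set $E_A'\subset E_{i(A)}$ whose restrictions to $F_A$ are dense among those of $E_{i(A)}$. Keep $b=21$.

Given a continuous $\xi:S_A\to F_A^*$, put $\zeta(x)=\xi(x)-\Gamma_A(x)|_{F_A}$. This map is of class one. For $p\in E_A'$ and integers $m$ with $b^m\ge4(R_A+1)$, the sets
$$W_{m,p}=\big\{x\in S_A:\ \|J_A(\zeta(x)-b^mp|_{F_A})\|<\tfrac12,\ \ 2M(x)<b^m\big\}$$
are $F_\sigma$. They cover $S_A$ by Lemma 2.5(3). Choose a step map $x\mapsto(m(x),p(x))$ with $x\in W_{m(x),p(x)}$, and put
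$$g_{A,\xi}(x)=b^{m(x)}p(x)+\Gamma_A(x)+J_A\big(\zeta(x)-b^{m(x)}p(x)|_{F_A}\big).$$
This defines a lifting. The function $\Phi$ given by Lemma 2.4 satisfies
$$\|\Phi'(x)-b^{m(x)}p(x)\|\le\tfrac14b^{m(x)},\qquad\tfrac34b^{m(x)}\le\|\Phi'(x)\|\le\tfrac{21}4b^{m(x)}. \tag{2.10}$$
In particular, (2.1) holds. Let $x\ne y$, labeled so that $m=m(x)\ge m(y)$.

*Case 1: $m(y)<m$.* By (2.10), $\|\Phi'(x)-\Phi'(y)\|\ge\frac34b^m-\frac{21}4b^{m-1}=b^m/2\ge2$.

*Case 2: $m(y)=m$ and $p(x)\ne p(y)$.* By (2.10) and Lemma 2.5(2), the distance is again at least $b^m/2$.

*Case 3: $m(y)=m$ and $p(x)=p(y)$.* The sets $E_{i(A)}$ are disjoint, so $x$ and $y$ lie in the same $S_A$. By (2.9), the distance is at least $2-\frac12-\frac12=1$.

This proves (iii). □

**Corollary 2.7.**

1. *If $X$ is separable, it carries a real Gâteaux differentiable function with the jump property if and only if $X^*$ is nonseparable.*
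2. *An infinite-dimensional Hilbert space $H$ carries such a function if and only if its Hilbert dimension equals $\operatorname{card}H$.*

*In both cases the function can be chosen bounded.*

*Proof.* Necessity follows from the cardinality condition in Theorem 2.6. For sufficiency and boundedness, it is enough to verify (ii).

(1) We use the classical Cantor set construction in a nonseparable dual; compare [13]. There are $\delta>0$ and an uncountable set $D\subset B_{X^*}$ with mutual distances greater than $\delta$. The ball $B_{X^*}$ is weak\* compact and metrizable. After deleting countably many points, we may assume that $D$ has no weak\* isolated point.

Any relatively weak\* open set $W\subset B_{X^*}$ that meets $D$ contains two points of $D$. Their values at some unit vector differ by more than $\delta$. They therefore have arbitrarily small weak\* neighborhoods whose closures lie in $W$ and are at norm distance at least $\delta$. Iterating this splitting gives a weak\* continuous map $\theta:\{0,1\}^{\mathbb N}\to X^*$ with $\|\theta(s)-\theta(s')\|\ge\delta$ for $s\ne s'$. Hence $\operatorname{dens}X^*\ge2^{\aleph_0}=\operatorname{card}X$.

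Enumerate the rationals as $(r_k)$ and put $\sigma(t)=(\mathbf 1_{t>r_k})_k$. This map is injective, and inverse images of basic open sets are intervals. Inverse images of open sets are therefore $F_\sigma$. Thus $\gamma=\delta^{-1}\theta\circ\sigma$ is as required.

(2) Here $\operatorname{dens}H^*=\operatorname{card}H\ge2^{\aleph_0}$. Take an orthonormal family $(e_t)_{t\in\mathbb R}$ and put $\gamma(t)=e_t$. Each function $t\mapsto\langle e_t,h\rangle$ is a uniform limit of finitely supported functions, so it is of class one. □

**Remark 2.8.** A real function with the jump property cannot have the Baire property. Indeed, an everywhere Gâteaux differentiable function with the Baire property is $L$-Lipschitz on some ball $\bar B(z,2r)$. This follows from [12, Corollary 3.9]; see [14, Section 1]. The argument of Deville and Hájek [6] then applies. For $0<\|h\|\le r$, the function $\Phi(\cdot+h)-\Phi$ is continuous and bounded by $L\|h\|$ on $\bar B(z,r)$. Ekeland's principle gives $v\in\bar B(z,r/2)$ with
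$$\|\Phi'(v+h)-\Phi'(v)\|\le4L\|h\|/r,$$
which contradicts (1.1) for small $h$.

The derivatives constructed so far need not be continuous along lines. If only (2.1) is required, much more regularity is possible. The use of new directions to remove critical points is familiar from smooth approximation theory; see [2].

**Theorem 2.9.** *There exists $\Phi\in\mathcal G(U)$ satisfying (2.1) such that both $\Phi$ and $\Phi':U\to(X^*,\|\cdot\|)$ are finitely $C^\infty$.*

*Proof.* We may assume that $M>0$. Put $c_k=1+2^{-k}$ for $k\ge-1$. By induction on $k=\operatorname{card}A$, we construct an open set $\Omega_A\subset X$ containing $V_A$ and a function $\varphi_A$ on $\Omega_A$, of class $C^\infty$ in the Fréchet sense, such that:

(a) $\varphi_A'$ takes its values in a finite-dimensional subspace $N_A\subset X^*$;

(b) if $B\subset A$, then $\varphi_A=\varphi_B$ on a neighborhood of $V_B$ in $X$;

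(c) $f_-<\varphi_A<f_+$ and $\|\varphi_A'\|>c_kM$ on $V_A$.

Suppose that this has been done for the proper subsets of $A$, and write $P=P_A$.

*Pasting the earlier functions.* For $B\subsetneq A$, let $O_B$ consist of the points $x\in V_A\cap\Omega_B$ with the following two properties:

- $f_-(x)<\varphi_B(x)<f_+(x)$;
- whenever $C\subsetneq A$ and $x\in V_C$, we have $\varphi_B=\varphi_C$ near $x$ in $X$.

The set $O_B$ is open in $V_A$, because the finitely many sets $V_C$ are closed there. It contains $V_B$: near a point of $V_B\cap V_C$, both $\varphi_B$ and $\varphi_C$ equal $\varphi_{B\cap C}$.

Take a smooth partition of unity $\chi,(\chi_B)$ on $V_A$ whose supports, relative to $V_A$, lie in $S_A$ and $O_B$ respectively. Take a smooth function $f$ on $V_A$ with $f_-<f<f_+$. Let
$$\Omega_A=\{x\in X:\ Px\in V_A,\text{ and }x\in\Omega_B\text{ whenever }Px\in\operatorname{supp}\chi_B\}.$$
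This set is open and contains $V_A$. On it define
$$\psi(x)=\chi(Px)f(Px)+\sum_{B\subsetneq A}\chi_B(Px)\varphi_B(x),$$
where a term of the sum is read as zero if $Px\notin\operatorname{supp}\chi_B$. Then $\psi$ is smooth, satisfies (b) for proper subsets of $A$, and lies strictly between $f_-$ and $f_+$ on $V_A$. Its derivative takes values in the finite-dimensional space $N=J_A(F_A^*)+\sum_BN_B$.

*Enlarging the derivative.* The set
$$K=\{x\in V_A:\|\psi'(x)\|\le c_{k-1}M(x)\}$$
is closed in $V_A$. It misses $Z_A$, by (b) and the induction hypothesis. Choose a smooth function $\mu$ on $V_A$ that vanishes near $Z_A$ and exceeds $(c_{k-1}+c_k)M$ on $K$.

Put $\kappa=c_k/c_{k-1}<1$. As in Mazur's construction of basic sequences, choose a finite set $Y$ of unit vectors of $X$ with $\max_{h\in Y}|\langle w,h\rangle|\ge\kappa\|w\|$ for all $w\in N$. Choose $u\in X^*$ of norm one that vanishes on $Y\cup F_A$. Then
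$$\|w+tu\|\ge\kappa\|w\|\qquad(w\in N,\ t\in\mathbb R).$$
Define
$$\varphi_A(x)=\psi(x)+\mu(Px)\langle u,x\rangle .$$
Properties (a) and (b) hold. On $V_A$ we have $\varphi_A=\psi$ and $\varphi_A'=\psi'+\mu u$. On $K$ it follows that $\|\varphi_A'\|\ge\mu-\|\psi'\|>c_kM$. On $V_A\setminus K$ it follows that $\|\varphi_A'\|\ge\kappa\|\psi'\|>c_kM$. This proves (c) and completes the induction.

By (b), the formula $\Phi=\varphi_A$ on $V_A$ defines a function on $U$. Let $x\in V_B$ and $h\in X$, and choose $A\supset B$ with $h\in F_A$. The derivative of $\Phi$ at $x$ in the direction $h$ is $\langle\varphi_A'(x),h\rangle=\langle\varphi_B'(x),h\rangle$. Thus $\Phi$ is Gâteaux differentiable and $\Phi'=\varphi_B'$ on $V_B$. The smoothness assertions and (2.1) follow. □

## 3. Applications

In this section $X$ is still an infinite-dimensional Banach space. A *weight* is a continuous nondecreasing function $\alpha:[0,\infty)\to(0,\infty)$. We write $\Phi^c=\{x:\Phi(x)\le c\}$.

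**Definition 3.1** ([9]). A Gâteaux differentiable function $\Phi$ satisfies $(C_c^\alpha)$ if the conditions $\Phi(u_n)\to c$ and $\alpha(\|u_n\|)\|\Phi'(u_n)\|\to0$ imply that $(u_n)$ has a convergent subsequence.

Constant weights give the Palais–Smale condition, and $\alpha(s)=1+s$ gives Cerami's condition. Without semicontinuity, all these conditions can be imposed at once, arbitrarily close to any finitely continuous function.

**Theorem 3.2.** *Let $f_-<f_+$ be finitely continuous on $X$. Strictly between them there exist functions $\Phi_1,\Phi_2\in\mathcal G(X)$ without critical points such that:*

1. *$\Phi_1-\ell$ satisfies $(C_c^\alpha)$ for every $\ell\in X^*$, every $c\in\mathbb R$ and every weight $\alpha$;*
2. *$\Phi_2$ and $\Phi_2'$ are finitely $C^\infty$, and $\Phi_2$ satisfies $(C_c^\alpha)$ for every $c$ and every weight $\alpha$.*

*Proof.* Apply Theorem 2.2 with $M=1$ and $\rho(x,y)=\|x-y\|$ to obtain $\Phi_1$. Suppose that $\alpha(\|u_n\|)\|\Phi_1'(u_n)-\ell\|\to0$. Since $\alpha\ge\alpha(0)>0$, we have $\Phi_1'(u_n)\to\ell$. By (2.2), the whole sequence $(u_n)$ is Cauchy.

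Apply Theorem 2.9 with $M=1$ to obtain $\Phi_2$. For this function, no sequence satisfies the derivative condition in Definition 3.1. □

**Example.** Let $\Lambda$ be a discontinuous linear form on $X$, and take $f_-=0$ and $f_+=e^{-|\Lambda|}$. Let $\Phi$ be either function in Theorem 3.2. Then $0<\Phi<1$. Every set $\{|\Lambda|>t\}$ is dense, so $\Phi^\beta$ is dense in $X$ for every $\beta>0$.

Thus $\inf\Phi=0$ is not attained, every ball contains a minimizing sequence, and every $\Phi^\beta$ with $\beta>0$ is unbounded. Yet $\Phi$ satisfies all the conditions $(C_c^\alpha)$.

In every infinite-dimensional Hilbert space, this contradicts [9, Theorem 3.6] as printed. It also shows that lower semicontinuity cannot be deleted from [9, Theorem 3.3 and Corollary 3.8]. Finally, $\Phi$ is nowhere continuous, so examples of Shkarin's type exist without separability.

**Remark 3.3.** A function that is lower semicontinuous on every subspace of countable Hamel dimension is lower semicontinuous, since a convergent sequence and its limit lie in such a subspace. The regularity in the example therefore cannot be extended from finite to countable dimension.

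We next identify what remains of the existence of almost critical points.

**Theorem 3.4.** *Let $q$ be a seminorm on $X^*$.*

1. *Suppose that $q$ is weak\* continuous and that $\alpha$ is a weight with $\int_1^\infty ds/\alpha(s)=\infty$. Then every Gâteaux differentiable, finitely lower semicontinuous function $\Phi:X\to\mathbb R$ that is bounded below has a minimizing sequence $(v_n)$ with $\alpha(\|v_n\|)\,q(\Phi'(v_n))\to0$.*
2. *Suppose that $q$ is not weak\* continuous. Then strictly between any finitely continuous functions $f_-<f_+$ on $X$ there is $\Phi\in\mathcal G(X)$ with $q(\Phi'(x))\ge1$ for all $x$.*

*Proof.* (1) There are a finite-dimensional subspace $F$ and a constant $c$ with $q(p)\le c\|p|_F\|$ for all $p\in X^*$. We use the usual penalization argument. Let $(u_n)$ be a minimizing sequence and put $\Theta(r)=\int_0^rds/\alpha(s)$. Choose $\varepsilon_n>0$ with $\varepsilon_n(1+\Theta(\|u_n\|))\to0$.

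On $F+\mathbb Ru_n$, the function $\Phi+\varepsilon_n\Theta(\|\cdot\|)$ is lower semicontinuous and coercive. Let $v_n$ minimize it. Then $\Phi(v_n)\le\Phi(u_n)+\varepsilon_n\Theta(\|u_n\|)$, so $(v_n)$ is minimizing. For unit vectors $h\in F$ and $t>0$,
$$\Phi(v_n+th)-\Phi(v_n)\ge-\varepsilon_n\big(\Theta(\|v_n\|+t)-\Theta(\|v_n\|)\big).$$
Dividing by $t$ and letting $t\to0$ gives $\alpha(\|v_n\|)\|\Phi'(v_n)|_F\|\le\varepsilon_n$.

(2) The seminorm $q$ cannot vanish on any $F_A^\perp$. Otherwise $q(p)=q(J_A(p|_{F_A}))$ for all $p$, and $q$ would be weak\* continuous. Choose $u_A\in F_A^\perp$ with $q(u_A)=1$ and put
$$g_{A,\xi}(x)=J_A\xi(x)+\big(1+q(J_A\xi(x))\big)u_A .$$
Since $q$ is continuous on finite-dimensional subspaces, these maps are continuous and define a lifting. The triangle inequality gives $q(g_{A,\xi}(x))\ge1$. Lemma 2.4 completes the proof. □

We end with a consequence of Theorem 2.2 for bump functions, that is, functions with bounded nonempty support. Some Banach spaces, such as $\ell_\infty$, have no Lipschitz Gâteaux differentiable bump; see [5]. Gâteaux differentiability alone imposes no restriction on the space.

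**Corollary 3.5.** *Let $U\subset X$ be nonempty, open and bounded. There exists a bounded $\Phi\in\mathcal G(X)$ that vanishes outside $U$ and satisfies $\Phi>0$ and $\|\Phi'\|\ge1$ on $U$. In particular, $X$ has an everywhere Gâteaux differentiable bump function, not necessarily continuous.*

*Proof.* Apply Theorem 2.2 with $f_-=0$, $f_+=\operatorname{dist}(\cdot,X\setminus U)^2$, $M=1$ and $\rho=0$. Extend the resulting function by zero. If $x\notin U$, then $|\Phi(y)|\le\|y-x\|^2$ for all $y\in X$. Hence $\Phi$ has Fréchet derivative zero at $x$. □
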